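\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode}
\usepackage[margin=2.5cm]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cL}{\mathcal{L}}

\title{Auto-conditioned projected gradient methods for nonconvex smooth optimization: a short proof by counting}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the complexity bound of Lan, Li and Xu for the auto-conditioned projected gradient (AC-PG) method, which covers convex and nonconvex problems over a convex compact set. The original proof cuts the trajectory into segments at the jumps of the curvature estimate. We replace this construction by one bounded nondecreasing potential, which counts the iterates having a small optimality gap and a large projected gradient. The argument gives the full theorem with a smaller constant, removes the logarithmic dependence on the initial curvature estimate, and bounds the total number of iterates that are not $\epsilon$-stationary. We then apply it to the stochastic version of the method and, for a modified output rule, obtain a unified sample complexity without logarithmic factors.
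\end{abstract}

\section{Introduction}\label{sec:intro}
Gradient methods are often applied to objectives whose smoothness constant is unknown and whose convexity cannot be checked. We study this situation for the problem
\begin{equation}
f^*:=\min_{x\in X}f(x).
\end{equation}
Here $X\subseteq\mathbb{R}^n$ is convex and compact with diameter $D_X>0$, the function $f$ is continuously differentiable, and $x^*$ is a fixed minimizer. The upper curvature $L$ and the lower curvature $l\in[0,L]$ are constants satisfying
\begin{equation}\label{curv}
-\tfrac{l}{2}\|x-y\|^2\le f(x)-f(y)-\langle\nabla f(y),x-y\rangle\le\tfrac{L}{2}\|x-y\|^2,\quad\forall x,y\in X.
\end{equation}
The convex case is $l=0$. A complexity bound is called unified if it holds for every $l$ and reduces to a convex rate at $l=0$.

Ghadimi and Lan \cite{GL16} obtained such a bound for an accelerated method. Lan, Li and Xu \cite{LLX} showed that the projected gradient (PG) method with stepsize $1/L$ finds a point whose projected gradient $g_{X,t}$ has norm at most $\epsilon$ in $\mathcal{O}(LD_X/\epsilon+LlD_X^2/\epsilon^2)$ iterations. Their central result is that neither knowledge of $L$ nor a line search is needed for this. Their auto-conditioned projected gradient (AC-PG) method replaces $L$ by $\hat L_t$, the maximum of an initial guess $L_0\in(0,L]$ and the curvatures observed so far. By \cite[Theorem~2]{LLX},
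\begin{equation}\label{LLXbound}
\min_{1\le t\le k}\|g_{X,t}\|^2\le\frac{(48\hat L_k^2+12\hat L_k\Lambda_k)D_X^2}{(k-2m)^2}\qquad\text{for }k>2m.
\end{equation}
The quantity $\Lambda_k\le kl$, defined in \eqref{local}, accumulates the lower curvature along the trajectory. The integer $m$, which satisfies $1\le m\le\lfloor\log_{3/2}(L/L_0)\rfloor+1$, is the number of segments obtained by cutting the trajectory whenever $\hat L_t>\frac32\hat L_{t-1}$. The resulting complexity is
\begin{equation}\label{LLXcomplexity}
\mathcal{O}\left(\tfrac{LD_X}{\epsilon}+\tfrac{LlD_X^2}{\epsilon^2}+\log\tfrac{L}{L_0}\right).
\end{equation}

The difficulty in \eqref{LLXbound} is that AC-PG may increase the objective. The proof in \cite{LLX} reindexes the iterates by segments, rearranges a double sum inside each segment, and treats the first step of each segment separately. It then recombines the segments by the Cauchy--Schwarz inequality and two geometric series.

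Several later papers analyze related stepsizes. Yagishita and Ito \cite{YI} give a simpler analysis for a wider class of problems, but their $\mathcal{O}(\epsilon^{-2})$ bound does not involve $l$ and does not recover the convex rate. They attribute the greater complication of the proof in \cite{LLX} to its unified nature. Kanzow et al.\ \cite{KKL} carry that simpler analysis over to a class of nonsmooth problems. Ye et al.\ \cite{YMYZ}, for a different stepsize rule, and Giang-Tran et al.\ \cite{GSH}, for Frank--Wolfe methods, treat the convex and nonconvex cases separately. We are not aware of a proof of \eqref{LLXbound} other than the original one.

\subsection{Contributions and organization}
This paper proves \eqref{LLXbound} without segments.

Firstly, we show in Theorem~\ref{thm:main} that for every $\epsilon>0$,
\begin{equation}\label{intro-count}
\#\{1\le t\le k-1:\|g_{X,t}\|\ge\epsilon\}\le\tfrac{D_X}{\epsilon}\sqrt{36\hat L_k^2+12\hat L_k\Lambda_k}.
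\end{equation}
We fix a level $h$ for the optimality gap. Few iterates lie above this level, because the sum of the gaps is controlled. Few iterates below it have a large projected gradient, because each of them raises the bounded nondecreasing potential
\[
\hat L_t\cdot\max\{2h,\;3h-(f(x_t)-f^*)\}
\]
by a fixed amount. This potential is the new ingredient.

Secondly, \eqref{intro-count} gives \eqref{LLXbound} with $36$ in place of $48$ and $k-1$ in place of $k-2m$. The logarithmic term in \eqref{LLXcomplexity} is therefore unnecessary.

Thirdly, the count tolerates errors in the gradients and in the curvature estimates. This yields a short analysis of the stochastic method AC-SPG of \cite{LLX}, with a different output rule and no logarithmic factors.

The remaining ingredients are known. The inequalities in Lemma~\ref{lem:step} are standard and are also the starting point of \cite{LLX}. Bounding the underestimation errors by the telescoping increments of $\hat L_t$ appears in \cite[Theorem~2.1]{YI}. Making the gap small first and then invoking descent is an idea of Nesterov \cite{Nes}. Bounds on the total number of nonstationary iterates were given by Grapiglia and Sachs \cite{GS} for nonmonotone line searches. None of our proofs relies on these papers.

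Section~\ref{sec:det} treats the deterministic methods and contains the complete proof of the main theorem. Section~\ref{sec:stoch} gives the stochastic extension, and Section~\ref{sec:end} concludes.

\subsection{Notation}
The norm is Euclidean, $[k]:=\{1,\dots,k\}$, and $0/0$ is read as $0$. We write $\Pi_X$ for the projection onto $X$. For an iterate $x_t$ with stepsize parameter $\gamma_t>0$, the projected gradient is
\[
g_{X,t}:=\gamma_t\big(x_t-\Pi_X(x_t-\gamma_t^{-1}\nabla f(x_t))\big).
\]
Our $\gamma_t$ is called $\gamma_{t+1}$ in \cite{LLX}; the iterates and the vectors $g_{X,t}$ are the same. We abbreviate
\[
\Delta_t:=f(x_t)-f^*,\qquad d_t:=\|x_{t+1}-x_t\|,\qquad r_t:=\|x_t-x^*\|.
\]
With $C(x,y):=2\big(f(x)-f(y)-\langle\nabla f(y),x-y\rangle\big)/\|x-y\|^2$, the local curvatures are
\begin{equation}\label{local}
L_{t+1}:=C(x_{t+1},x_t)\le L,\qquad l_t:=-C(x^*,x_t)\le l,\qquad\Lambda_k:=\textstyle\sum_{t=0}^{k-1}\max\{0,l_t\}.
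\end{equation}

\section{Projected gradient methods with exact gradients}\label{sec:det}
Both methods in this section start from $x_0\in X$ and iterate
\begin{equation}\label{update}
x_{t+1}=\Pi_X\big(x_t-\gamma_t^{-1}\nabla f(x_t)\big),
\end{equation}
so that $\|g_{X,t}\|=\gamma_td_t$. Subsection~\ref{sec:pg} deals briefly with constant stepsizes, and Subsection~\ref{sec:acpg} proves the main theorem. They share only the following lemma.

\begin{lemma}\label{lem:step}
For any $\gamma_t>0$, the step \eqref{update} satisfies
\begin{align}
\Delta_t-\Delta_{t+1}&\ge(\gamma_t-\tfrac12L_{t+1})d_t^2,\label{descent}\\
2\Delta_{t+1}&\le l_tr_t^2+\gamma_t(r_t^2-r_{t+1}^2)+(L_{t+1}-\gamma_t)d_t^2.\label{gap}
\end{align}
\end{lemma}
\begin{proof}
For every $x\in X$, the characterization of the projection gives
\begin{equation}\label{three}
\langle\nabla f(x_t),x_{t+1}-x\rangle\le\gamma_t\langle x_{t+1}-x_t,x-x_{t+1}\rangle
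=\tfrac{\gamma_t}{2}\big(\|x-x_t\|^2-\|x-x_{t+1}\|^2-d_t^2\big).
\end{equation}
By \eqref{local}, the left side equals $\Delta_{t+1}-\Delta_t-\frac12L_{t+1}d_t^2$ at $x=x_t$, and $\Delta_{t+1}-\frac12L_{t+1}d_t^2-\frac12l_tr_t^2$ at $x=x^*$. These two choices give \eqref{descent} and \eqref{gap}.
\end{proof}

\subsection{The constant-stepsize method}\label{sec:pg}
For completeness we recover \cite[Theorem~1]{LLX}. It follows from the potential $t\Delta_t+\frac\gamma2r_t^2$, which is familiar from the convex case \cite{BG,TB}.

\begin{theorem}\label{thm:pg}
Let $\gamma_t=\gamma\ge L$ in \eqref{update}, let $D_{X,x_0}$ be the diameter of $\{x\in X:f(x)\le f(x_0)\}$, and put $w_t:=\frac{2t-1}{2\gamma}-\frac{tL}{2\gamma^2}\ge0$ for $t\ge1$. Then
\[
\Big(\textstyle\sum_{t=1}^kw_t\Big)\displaystyle\min_{0\le t\le k-1}\|g_{X,t}\|^2\le\tfrac\gamma2\|x_0-x^*\|^2+\tfrac{lk}{2}D_{X,x_0}^2.
\]
\end{theorem}
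\begin{proof}
By \eqref{descent}, the objective never increases, so $r_t\le D_{X,x_0}$. Combining $t$ times \eqref{descent} with half of \eqref{gap}, and using $L_{t+1}\le L$ and $l_t\le l$, we get
\[
w_{t+1}\|g_{X,t}\|^2\le\big[t\Delta_t+\tfrac\gamma2r_t^2\big]-\big[(t+1)\Delta_{t+1}+\tfrac\gamma2r_{t+1}^2\big]+\tfrac l2D_{X,x_0}^2.
\]
Summing over $t=0,\dots,k-1$ proves the claim.
\end{proof}

\subsection{A counting proof for the AC-PG method}\label{sec:acpg}
Algorithm~\ref{alg:acpg} is the method of \cite{LLX}, without any change.

\begin{algorithm}[H]
\caption{AC-PG}\label{alg:acpg}
\begin{algorithmic}
\State \textbf{Input}: $x_0\in X$ and $L_0>0$.
\For{$t=0,1,\dots$}
\State Set $\gamma_t=\hat L_t:=\max\{L_0,\dots,L_t\}$.
\State Compute $x_{t+1}$ by \eqref{update}, and then $L_{t+1}=C(x_{t+1},x_t)$.
\EndFor
\end{algorithmic}
\end{algorithm}

By \eqref{descent}, the objective can increase only at a step where $\gamma_t$ more than doubles. So if we multiply $\gamma_t$ by a nonincreasing function of the gap with values in $[2h,3h]$, the product grows even at such a step, however large the increase of the objective is.

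\begin{theorem}\label{thm:main}
Let $\{x_t\}$ be the iterates of Algorithm~\ref{alg:acpg}, let $k\ge2$, and set $B:=D_X\sqrt{36\gamma_k^2+12\gamma_k\Lambda_k}$. For every $\epsilon>0$,
\begin{equation}\label{count}
\#\{t\in[k-1]:\|g_{X,t}\|\ge\epsilon\}\le B/\epsilon.
\end{equation}
In particular,
\begin{equation}\label{rate}
\min_{t\in[k-1]}\|g_{X,t}\|^2\le\frac{(36\hat L_k^2+12\hat L_k\Lambda_k)D_X^2}{(k-1)^2}.
\end{equation}
\end{theorem}
\begin{proof}
Put $h:=\epsilon B/(12\gamma_k)$. Since $B\ge6\gamma_kD_X$, we have $h\ge\epsilon D_X/2$.

\smallskip\noindent\emph{Iterates with $\Delta_t>h$.}
Since $\gamma_{t+1}=\max\{\gamma_t,L_{t+1}\}$ and all distances are at most $D_X$, Ineq.~\eqref{gap} gives
\[
2\Delta_{t+1}\le\gamma_tr_t^2-\gamma_{t+1}r_{t+1}^2+\big(2(\gamma_{t+1}-\gamma_t)+\max\{0,l_t\}\big)D_X^2.
\]
Summing over $t=0,\dots,k-1$, we obtain
\begin{equation}\label{sumgap}
2\textstyle\sum_{t=1}^k\Delta_t\le(2\gamma_k+\Lambda_k)D_X^2\le B^2/(12\gamma_k)=hB/\epsilon.
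\end{equation}
Hence at most $B/(2\epsilon)$ indices $t\in[k]$ have $\Delta_t>h$.

\smallskip\noindent\emph{Iterates with $\Delta_t\le h$.}
Define
\[
v_t:=\max\{2h,\,3h-\Delta_t\}\in[2h,3h],\qquad V_t:=\gamma_tv_t.
\]
If $\Delta_t>h$, then $v_t=2h\le v_{t+1}$, so $V_{t+1}\ge V_t$. If $\Delta_t\le h$, we claim that
\begin{equation}\label{gain}
V_{t+1}-V_t\ge\min\{\tfrac12\|g_{X,t}\|^2,\;h\gamma_t\}.
\end{equation}
Write $\gamma_{t+1}=(1+\theta)\gamma_t$ with $\theta\ge0$. For $\theta\ge1$, we have $V_{t+1}-V_t\ge4h\gamma_t-3h\gamma_t=h\gamma_t$. For $\theta<1$,
\begin{equation}\label{convexcomb}
V_{t+1}-V_t=\gamma_t(v_{t+1}-v_t)+\theta\gamma_tv_{t+1}
\overset{(i)}{\ge}\gamma_t(\Delta_t-\Delta_{t+1})+\theta h\gamma_t
\overset{(ii)}{\ge}(1-\theta)\tfrac12\|g_{X,t}\|^2+\theta h\gamma_t,
\end{equation}
where (i) uses $v_t=3h-\Delta_t$ and the definition of $v_{t+1}$, and (ii) is \eqref{descent} with $L_{t+1}\le\gamma_{t+1}$. This proves \eqref{gain}.

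If also $\|g_{X,t}\|\ge\epsilon$, then $\gamma_tD_X\ge\gamma_td_t\ge\epsilon$, so both terms in the minimum in \eqref{gain} are at least $\epsilon^2/2$. The sequence $V_1,\dots,V_k$ is nondecreasing and lies in $[0,3h\gamma_k]$. Hence at most $6h\gamma_k/\epsilon^2=B/(2\epsilon)$ indices $t\in[k-1]$ have $\Delta_t\le h$ and $\|g_{X,t}\|\ge\epsilon$.

\smallskip
Adding the two counts gives \eqref{count}. If $\min_{t\in[k-1]}\|g_{X,t}\|$ is positive, taking it as $\epsilon$ gives $k-1\le B/\epsilon$, which is \eqref{rate}. Otherwise \eqref{rate} is trivial.
\end{proof}

Since $m\ge1$, we have $k-1>k-2m$, and so \eqref{rate} implies \eqref{LLXbound} with the same trajectory-dependent quantities $\hat L_k$ and $\Lambda_k$.

Now let $L_0\le L$. Then $\hat L_k\le L$ and $\Lambda_k\le2(k-1)l$, so some $t\in[k-1]$ satisfies $\|g_{X,t}\|\le\epsilon$ as soon as
\[
k-1\ge\tfrac{6LD_X}{\epsilon}+\tfrac{24LlD_X^2}{\epsilon^2}.
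\]
This is \eqref{LLXcomplexity} without the logarithm. The initial guess drops out because an iterate with $\gamma_t<\epsilon/D_X$ already has $\|g_{X,t}\|<\epsilon$.

\begin{remark}
If $f$ is convex and $L_0\le L$, then $B\le6LD_X$ for all $k$. Thus at most $6LD_X/\epsilon$ indices $t\ge1$ of the entire infinite run have $\|g_{X,t}\|\ge\epsilon$. The order is sharp: for $X=[0,D_X]$, $f(x)=\epsilon x$, $x_0=D_X$ and $L_0=L$, one has $\|g_{X,t}\|=\epsilon$ whenever $t+1\le LD_X/\epsilon$.
\end{remark}

\begin{remark}
Consider a composite objective $f+\psi$, with $\psi:X\to\mathbb{R}$ closed and convex, and replace the projection by the proximal step. The left side of \eqref{three} gains $\psi(x_{t+1})-\psi(x)$. Lemma~\ref{lem:step} then holds with $x^*$ a minimizer and $\Delta_t$ the gap of $f+\psi$, and Theorem~\ref{thm:main} follows with the same proof.
\end{remark}

\section{Extension to nonconvex stochastic optimization}\label{sec:stoch}
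We now apply the same count to each realization of the stochastic method. The oracle model is that of \cite[Section~3.2]{LLX}.

\begin{assumption}\label{ass}
The oracle draws independent copies of a random variable $\xi$ and returns $F(x,\xi)$ and $G(x,\xi)=\nabla F(x,\xi)$. For all $x\in X$,
\[
\E F(x,\xi)=f(x),\qquad\E G(x,\xi)=\nabla f(x),\qquad\E\|G(x,\xi)-\nabla f(x)\|^2\le\sigma^2.
\]
Moreover, $G(\cdot,\xi)$ is almost surely $\cL$-Lipschitz on $X$.
\end{assumption}

Define $C(x,y;\xi)\le\cL$ like $C(x,y)$, with $F(\cdot,\xi)$ in place of $f$. Algorithm~\ref{alg:acspg} generates the iterates of the AC-SPG method of \cite{LLX} with a constant batch size. Only the output rule differs. The output is random, as in \cite{GL13}, but it is drawn from the better half of the iterates.

\begin{algorithm}[H]
\caption{AC-SPG with a median output rule}\label{alg:acspg}
\begin{algorithmic}
\State \textbf{Input}: $x_0\in X$, $\bar L_0\in(0,\cL]$, batch size $b$, and $k\ge2$. Set $\gamma_0=12\bar L_0$.
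\For{$t=0,\dots,k-1$}
\State Let $G_t$ be the average of $G(x_t,\xi)$ over $b$ fresh samples.
\State Set $x_{t+1}=\Pi_X(x_t-\gamma_t^{-1}G_t)$ and $\hat g_t=\gamma_t(x_t-x_{t+1})$.
\State Let $\bar L_{t+1}$ be the average of $C(x_{t+1},x_t;\xi)$ over $b$ further fresh samples.
\State Set $\gamma_{t+1}=\max\{\gamma_t,12\bar L_{t+1}\}$.
\EndFor
\State \textbf{Output}: $x_R$, with $R$ uniform on the set $J$ of the $\lfloor k/2\rfloor$ indices $t\in[k-1]$ having the smallest $\|\hat g_t\|$ (ties broken by index).
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:stoch}
Under Assumption~\ref{ass}, the output of Algorithm~\ref{alg:acspg} satisfies
\[
\E\|g_{X,R}\|^2\le2304\Big(\tfrac{36\cL^2D_X^2}{k^2}+\tfrac{\cL lD_X^2}{k}\Big)+\tfrac{724\sigma^2}{b}.
\]
\end{theorem}
\begin{proof}
Define the errors
\[
\delta_t:=G_t-\nabla f(x_t),\qquad e_t:=\|\delta_t\|+\tfrac12|\bar L_{t+1}-L_{t+1}|d_t,\qquad\bar e:=\Big(\tfrac1k\textstyle\sum_{t=0}^{k-1}e_t^2\Big)^{1/2}.
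\]
We first bound their size by the computation of \cite[Lemma~2]{LLX}. With $\delta(x,\xi):=G(x,\xi)-\nabla f(x)$ and $x\ne y$,
\[
\tfrac12\big(C(x,y;\xi)-C(x,y)\big)\|x-y\|=\int_0^1\Big\langle\delta(y+s(x-y),\xi)-\delta(y,\xi),\tfrac{x-y}{\|x-y\|}\Big\rangle\,ds.
\]
This variable has mean zero and second moment at most $4\sigma^2$. Since each batch is fresh, the two summands of $e_t$ have second moments at most $\sigma^2/b$ and $4\sigma^2/b$. By Minkowski's inequality, $\E\bar e^2\le9\sigma^2/b$.

Next, fix a realization. The right side of \eqref{three} gains $\langle\delta_t,x-x_{t+1}\rangle$, and $L_{t+1}\le\gamma_{t+1}/12+|\bar L_{t+1}-L_{t+1}|$. The choices $x=x_t$ and $x=x^*$ now give
\begin{align}
\Delta_t-\Delta_{t+1}&\ge(\gamma_t-\tfrac1{24}\gamma_{t+1})d_t^2-e_td_t\ge(\gamma_t-\tfrac12\gamma_{t+1})d_t^2-e_t^2/\gamma_t,\label{sdescent}\\
2\Delta_{t+1}&\le l_tr_t^2+\gamma_t(r_t^2-r_{t+1}^2)+(\gamma_{t+1}-\gamma_t)d_t^2+2e_tD_X,\label{sgap}
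\end{align}
where \eqref{sdescent} uses $e_td_t\le\frac14\gamma_td_t^2+e_t^2/\gamma_t$ and $\gamma_t\le\gamma_{t+1}$.

Define $B$, $h$ and $V_t$ as in Theorem~\ref{thm:main}, and repeat its two counts with $\hat g_t$ in place of $g_{X,t}$. By \eqref{sgap}, the right side of \eqref{sumgap} grows by $2D_X\sum_te_t\le2kD_X\bar e$. As $h\ge\epsilon D_X/2$, the first count grows by at most $2k\bar e/\epsilon$. The descent inequality was used only in step (ii) of \eqref{convexcomb}, so by \eqref{sdescent} each lower bound on $V_{t+1}-V_t$ drops by at most $e_t^2$. The second count therefore grows by at most $2k\bar e^2/\epsilon^2$. Thus, for all $\epsilon>0$,
\begin{equation}\label{scount}
\#\{t\in[k-1]:\|\hat g_t\|\ge\epsilon\}\le\tfrac{B+2k\bar e}{\epsilon}+\tfrac{2k\bar e^2}{\epsilon^2}.
\end{equation}

Let $\mu:=\max_{t\in J}\|\hat g_t\|$. At least $k-\lfloor k/2\rfloor\ge k/2$ indices $t\in[k-1]$ have $\|\hat g_t\|\ge\mu$. If $\mu>0$, then \eqref{scount} with $\epsilon=\mu$ gives $\mu^2\le(2B/k+4\bar e)\mu+4\bar e^2$. By Young's inequality, and trivially if $\mu=0$,
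\[
\mu^2\le(2B/k+4\bar e)^2+8\bar e^2\le8B^2/k^2+40\bar e^2.
\]
Nonexpansiveness of $\Pi_X$ gives $\|g_{X,R}\|\le\mu+\|\delta_R\|$. Also $\E\|\delta_R\|^2\le\lfloor k/2\rfloor^{-1}\sum_{t=1}^{k-1}\E\|\delta_t\|^2\le2\sigma^2/b$. Hence
\[
\E\|g_{X,R}\|^2\le2\E\mu^2+4\sigma^2/b\le16\,\E B^2/k^2+724\sigma^2/b.
\]
Finally, $\gamma_k\le12\cL$ and $\Lambda_k\le kl$ imply $B^2\le144(36\cL^2+k\cL l)D_X^2$.
\end{proof}

With $b$ of order $1+\sigma^2/\epsilon^2$, Theorem~\ref{thm:stoch} yields $\E\|g_{X,R}\|^2\le\epsilon^2$ using
\[
\mathcal{O}\Big(\big(1+\tfrac{\cL D_X}{\epsilon}+\tfrac{\cL lD_X^2}{\epsilon^2}\big)\big(1+\tfrac{\sigma^2}{\epsilon^2}\big)\Big)
\]
samples. The bound in \cite[Theorem~4(b)]{LLX} has three terms of the same form as ours, multiplied by $1+2\lfloor\log_{3/2}(\cL/\bar L_0)\rfloor$. Theorem~\ref{thm:stoch} removes this factor but does not subsume that result. Our first two absolute constants are larger, and our output rule requires storing or regenerating the iterates.

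\section{Concluding remarks}\label{sec:end}
The unified bound for AC-PG follows from two counts: one for the iterates above a level of the optimality gap, and one for the nonstationary iterates below it. Clipping the gap at that level lets a single monotone potential absorb every increase of the objective, so the trajectory need not be divided into segments. The logarithmic terms that count the segments disappear with them, for AC-PG and, with a modified output rule, for AC-SPG. We have not treated the variance-reduced methods of \cite{LLX}, whose gradient errors depend on earlier step lengths.

\end{document}
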